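# The Free Energy of Multicomponent Log-Gases on the Circle Is Analytic in the Fugacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a log-gas on the circle, with no external field, made of finitely many species with positive integer charges. The total charge $N$ is fixed, and the fugacities are scaled with $N$ so that the species coexist. For every inverse temperature $\beta>0$ we show that each positive fugacity vector has a complex neighborhood in which the partition function has no zeros for all large $N$. The free energy is therefore real analytic in the fugacities, and the numbers of particles of each species obey a central limit theorem with rate $N^{-1/2}$.

## 1. Introduction

Picture a circular wire carrying positive integer charges of several kinds, which repel logarithmically and are held at inverse temperature $\beta$. Two ensembles are natural.

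1. In the canonical ensemble the population of every species is prescribed.
2. In the isocharge grand canonical ensemble only the total charge is prescribed, and the populations are governed by fugacities.

The partition function of the second ensemble is a polynomial in the fugacities whose coefficients are the partition functions of the first. For certain $\beta$ and charges, Sinclair [23] wrote this polynomial as a Berezin integral. That formula does not reveal whether the composition of a large system varies regularly with the fugacities or undergoes a phase transition. Following Yang and Lee [26], the question is whether zeros of the polynomial approach the positive fugacities. Our goal is to prove that on the circle they never do.

### 1.1 The Setup

Let $\mathbf q=(q_1,\dots,q_J)$ be distinct positive integers with greatest common divisor 1. (A common factor can be absorbed into $\beta$ and $N$.) Given a population vector $\mathbf M$, list the charges of its $n=\sum M_j$ particles as $Q_1,\dots,Q_n$, and set
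$$Z_{\mathbf M}=\frac1{M_1!\cdots M_J!}\int_{[0,2\pi]^n}\prod_{i<k}|e^{\mathrm i\varphi_i}-e^{\mathrm i\varphi_k}|^{\beta Q_iQ_k}\,d\varphi .$$
With $\kappa_j=1-\beta q_j^2/2$, the grand canonical partition function is
$$Z_N(\mathbf z)=\sum_{\mathbf M\cdot\mathbf q=N}Z_{\mathbf M}\prod_{j=1}^J\big(z_j\,(N/2\pi)^{\kappa_j}\big)^{M_j}.$$
Up to a factor independent of $\mathbf M$, the powers of $N/2\pi$ amount to giving the circle length $N$. For positive $\mathbf z$, the normalized terms of this sum define the law of $\mathbf M$. For $\theta\in\mathbb C^J$ we write $\mathbf ze^\theta=(z_je^{\theta_j})$ and $|\theta|=\max|\theta_j|$.

## 2. Words, Heights and Screening

This section gathers the objects used in the proof.

### 2.1 Words and Heights

A *word* $w$ is a tiling of $\mathbb R$ by intervals with integer endpoints, called *cuts*, and lengths among the $q_j$. The $i$th tile $[t_{i-1},t_i]$ has length $Q_i=q_{j(i)}$ and midpoint $s_i$. A *state* on $\mathbb R/N\mathbb Z$ is an $N$-periodic word, with $n$ tiles per period, together with increasing positions satisfying $x_{i+n}=x_i+N$. Its displacements and height function are
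$$u_i=x_i-s_i,\qquad h(x)=t_i-x\quad(x_i<x<x_{i+1}).$$
The periodic function $h$ determines the state, and $x+h(x)$ is nondecreasing. As in the one-dimensional Coulomb gas [2],
$$\|h\|_\infty=\max_i(|u_i|+Q_i/2),\qquad \int_0^Nh^2=\sum_{i=1}^n(Q_iu_i^2+Q_i^3/12).\tag{2.1}$$

A configuration of charges determines $h$ up to an integer. Let $\bar h$ be the mean of $h$, and let $g(x)=-\log|2\sin(\pi x/N)|$. Then $Z_N(\mathbf z)=\sum_w\mathbf z^{\mathbf M(w)}W_N(w)$, where
$$W_N(w)=\int_{0\le\bar h<1}e^{-\beta H}dx,\qquad H=\sum_{1\le i<k\le n}Q_iQ_k\,g(x_k-x_i)+\frac12\sum_iQ_i^2\log\frac N{2\pi}.$$

### 2.2 The Screened Gas

Fix a smooth even $\tau\ge0$, supported in $[-1,1]$, with $\tau(0)=1$ and $\hat\tau\ge0$. The Fourier transform of $B(x)=(1-\tau(x))/x^2$ is
$$b(k)=\int_{|k|}^\infty(\xi-|k|)\hat\tau(\xi)\,d\xi .$$
It is positive and decreases rapidly in $|k|$. The function $a(k)=\pi|k|+b(k)$ is smooth, since $a''=\hat\tau$, and $a\ge a(0)>0$. Put $B_L(x)=L^{-2}B(x/L)$, $b_L(k)=b(Lk)/L$ and $a_L(k)=a(Lk)/L$. The last two also denote Fourier multipliers on $L^2(\mathbb R/N\mathbb Z)$.

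The *$L$-screened gas* gives each state the weight $\mathbf z^{\mathbf M}e^{-\beta H_L}$, where $H_L=H+\frac12\langle h,b_Lh\rangle$ and $\bar h$ is unrestricted. Write $W_{N,L}(w)=\int e^{-\beta H_L}dx$. The function
$$g_L(x)=\int_{|x|}^\infty(t-|x|)\,\tau(t/L)\,t^{-2}dt$$
has Fourier transform $(a_L(k)-a_L(0))/k^2$, while $g$ has transform $\pi/|k|$. Comparing the two gives, for $N>2L$,
$$H_L=\sum_{i=1}^n\sum_{k>i}Q_iQ_k\,g_L(x_k-x_i)+\frac{a(0)}{2L}\int h^2+\sum_ic_L(Q_i),\tag{2.2}$$
with $c_L$ independent of $N$. Here $g_L$ is nonnegative, convex on $(0,\infty)$, and zero beyond $L$.

Consequently the conditional law in an interval $I$ depends only on $h$ within distance $L$ of $I$. We call this law a *segment*. Its boundary condition is *$R$-good* if $|h|\le R$ at the points outside $I$ within distance $3L$.

For $L<L_+$ let $\Gamma=\beta(b_L-b_{L_+})$. This is a positive operator with kernel supported in $[-L_+,L_+]$, and $e^{-\beta H_{L_+}}=e^{-\beta H_L+\langle h,\Gamma h\rangle/2}$. Sample $h$ from the $L_+$-screened gas and put
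$$\psi=\Gamma h+\zeta,\tag{2.3}$$
where $\zeta$ is an independent centered Gaussian field with covariance $\Gamma$. Given $\psi$, the state has weight $\mathbf z^{\mathbf M}e^{-\beta H_L+\langle\psi,h\rangle}$.

We also allow $L_+=\infty$, in which case $\Gamma$ is $\beta b_L$ with its zero mode removed. The weight of this *unscreened gas* is $\mathbf z^{\mathbf M}e^{-\beta H-\beta a_L(0)N\bar h^2/2}$. A rotation shifts $\bar h$ and preserves $H$, so this is the original gas with $\bar h$ made Gaussian.

### 2.3 Convex Potentials

We use two standard facts.

*Monotonicity* [19]. If probability densities on $\mathbb R^n$ satisfy $f(x\wedge y)f'(x\vee y)\ge f(x)f'(y)$, then they can be coupled so that the first sample lies below the second. For a fixed word, the pair terms in (2.2) and the ordering constraint satisfy this inequality.

*Concentration* [5]. If $W:\mathbb R^n\to(-\infty,\infty]$ and $W-\lambda|x|^2/2$ is convex, then under the law proportional to $e^{-W}$ every 1-Lipschitz $f$ satisfies $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-\lambda t^2/2}$. For a fixed word, (2.1) and (2.2) give this with $\lambda=\beta a(0)/L$.

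## 3. Statement of Results

**Theorem 3.1.** *Let $\beta>0$, and let $\mathbf q$ consist of distinct positive integers with greatest common divisor 1.*

1. *The limit $P(\mathbf z)=\lim N^{-1}\log Z_N(\mathbf z)$ exists and is real analytic on $(0,\infty)^J$.*
2. *For each $\mathbf z\in(0,\infty)^J$ there is $\eta_*>0$ such that, as $N\to\infty$,*
$$Z_N(\mathbf ze^\theta)=Z_N(\mathbf z)\exp\Big(N\big(P(\mathbf ze^\theta)-P(\mathbf z)\big)+O(N^{-1/300})\Big)$$
*uniformly for complex $|\theta|\le\eta_*$. In particular $Z_N$ has no zeros there for large $N$.*
3. *The Hessian $\Sigma$ of $\theta\mapsto P(\mathbf ze^\theta)$ at $0$ is positive semidefinite, and its kernel is $\mathbb R\mathbf q$.*

*Remark.* The theorem concerns the circle without external field. We make no claim about confining potentials on the line, or about analyticity in $\beta$.

One case has been known through exact solution. For $\mathbf q=(1,2)$ and $\beta=1$ the ensemble is Pfaffian and $Z_N$ factors into quadratics; see Forrester [13] and Shum and Sinclair [22]. Fine limit theorems for this case are in [10], and its analog on the line is treated in [20]. For general charges there are exact formulas at special temperatures [17, 23, 25], but to our knowledge they have not yielded the location of the zeros. The uniqueness theorems for infinite log-gases [1, 9, 12] concern a single species.

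The general analyticity theorems in one dimension [8, 11] require the two halves of the line to have bounded interaction energy. Here this fails even after the positions are integrated out, because the word retains an inverse square interaction (Section 4.4). A ferromagnetic interaction of that range produces a phase transition [14]. Ours is antiferromagnetic, and the proof depends on this sign. The idea that such a sign obstructs phase coexistence appears, for other systems, in [4, 15].

### 3.1 The Population Vector

**Corollary 3.2.** *Under the same hypotheses, fix positive $\mathbf z$ and $\mathbf t\in\mathbb R^J\setminus\mathbb R\mathbf q$. Uniformly in $k\geq1$, the $k$th cumulant of $\mathbf t\cdot\mathbf M$ is*
$$N\,\frac{d^k}{ds^k}P(\mathbf ze^{s\mathbf t})\Big|_{s=0}+O\big(k!\,C^kN^{-1/300}\big).$$
*After standardization, its distribution function is uniformly within $O(N^{-1/2})$ of the normal one.*

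The first assertion is Cauchy's estimate applied to part 2. By part 3, the standardized cumulants of order $k\ge3$ are then at most $k!/\Delta^{k-2}$ in modulus, with $\Delta=c\sqrt N$. Such a bound implies Kolmogorov distance $O(1/\Delta)$ from the normal law [21, Chapter 2].

## 4. The Proof of Theorem 3.1

Sections 4.1–4.5 concern positive weights. They show that the $L$-screened gas forgets its boundary condition over a distance $L\log^2L$, and that its composition concentrates. Sections 4.6–4.9 carry a zero-free region from one screening length to the next.

Several tools are borrowed. The loop equation argument follows [6, 16], and the change of variables is in the spirit of [3]. The entropy of cuts goes back to Thouless [24]. We also use Nummelin's splitting [18] and the idea of finite range decomposition [7].

We fix $\beta,\mathbf q,\mathbf z$, and constants $c,C$ may depend on them. The length $L$ is a large power of 2, and
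$$m=\lceil\log L\rceil^2,\qquad \ell=mL .$$
A quantity is *negligible* if it is $O(L^{-A})$ for every $A$. An event is *typical* if its complement has negligible probability. A circle is *short* if $10\ell\le N\le m^{10}L$. All estimates are uniform in the word.

### 4.1 The Loop Equation

**Lemma 4.1.** *In the unscreened gas, conditionally on any word,*
$$\mathbb P(\|h-\bar h\|_\infty>t)\le CN\exp(-ct^2/\log^2N).$$

*Proof.* We may take $\bar h$ uniform on $[0,N)$. For $0<y\le N$ put
$$f(v)=\frac\pi N\cot\frac{\pi(v-x-\mathrm iy)}N,\qquad S=\sum Q_if(x_i),\qquad \Delta=S-\mathrm i\pi .$$
Then $|f|\le C/y$ and $|f'|\le\operatorname{Im}f/y$. Integrate by parts along the vector field $(f(x_i))_i$, whose real and imaginary parts preserve the ordering. The addition formula for the cotangent gives, for smooth $F$,
$$\frac\beta2\,\mathbb E\big[(S^2+\pi^2)F\big]=\mathbb E\Big[F\sum\kappa_{j(i)}f'(x_i)+\sum f(x_i)\partial_iF\Big].$$
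Take $F=\Delta^{k-1}\bar\Delta^k/(S+\mathrm i\pi)$. Since $\operatorname{Im}S>0$, we have $|S+\mathrm i\pi|\ge\max(|S|,|\Delta|)$. Therefore
$$\mathbb E|\Delta|^{2k}\le Cy^{-1}\mathbb E|\Delta|^{2k-1}+Cky^{-2}\mathbb E|\Delta|^{2k-2},$$
and so $\|\Delta\|_{2k}\le C\sqrt k/y$.

The harmonic extension $h_y$ of $h$ satisfies $\pi|\nabla h_y(x)|=|\Delta|$. Integrating gives $\|h_1(x)-\bar h\|_{2k}\le C\sqrt k\log N$. The charge in $[x-y,x+y]$ is at most $2y\operatorname{Im}S$, so $\|h(x\pm y)-h(x)\|_{2k}\le C(y+\sqrt k)$. Averaging against the Poisson kernel gives $\|h(x)-h_1(x)\|_{2k}\le C\sqrt k\log N$. Since $x+h(x)$ is monotone, a union bound over integers $x$ finishes the proof. ∎

The screened gas is the unscreened gas reweighted by $e^{-\langle h,\Gamma h\rangle/2}\le1$. On a short circle this factor has mean at least $e^{-m^C}$, by Jensen's inequality. Hence, for the screened gas on a short circle,
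$$\mathbb P(\|h\|_\infty>t\mid w)\le\exp(m^C-ct^2/m),\qquad|\log W_N-\log W_{N,L}|\le m^C.\tag{4.1}$$

### 4.2 A Change of Variables

**Lemma 4.2.** *Let $Y$ be smooth and periodic with $|Y'|\le1/4$. Let $\Phi$ be the inverse of $x\mapsto x+Y(x)$, and put $x_i=\Phi(y_i)$. The state with positions $y_i$ has height $\tilde h=(h-Y)\circ\Phi$, and*
$$e^{-\beta H_L(x)+\beta\langle a_LY,h\rangle-\frac\beta2\langle Y,a_LY\rangle}dx=e^{-\beta H_L(y)+\sum\kappa_{j(i)}\log\Phi'(y_i)+\frac12\langle\tilde h,\omega_Y\tilde h\rangle}dy,$$
*where*
$$\frac{\omega_Y(y,y')}\beta=\partial_y\partial_{y'}\log\frac{\Phi(y)-\Phi(y')}{y-y'}-B_L\big(\Phi(y)-\Phi(y')\big)\Phi'(y)\Phi'(y')+B_L(y-y').$$
*This kernel vanishes for $|y-y'|\ge2L$.*

*Proof.* For Lipschitz $f$ we have $\langle f,a_Lf\rangle=\iint g\,f'f'+\langle f,b_Lf\rangle$. Changing variables and integrating by parts shows that replacing $f$ by $f\circ\Phi^{-1}$ subtracts $\beta^{-1}\langle f,\omega_Yf\rangle$.

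Spread the $i$th charge, asymptotically uniformly, over a length $\epsilon_i$, and let $h^\epsilon$ be the resulting height. Then
$$2H_L=\lim_{\epsilon\to0}\Big(\langle h^\epsilon,a_Lh^\epsilon\rangle+\sum Q_i^2(\log\epsilon_i-3/2)\Big).$$
Complete the square, and note that $\Phi$ multiplies $\epsilon_i$ by $\Phi'(y_i)$. Together with the Jacobian $\prod\Phi'(y_i)$, this gives the identity. The support statement holds because $B_L(x)=x^{-2}$ for $|x|\ge L$. ∎

For any fixed $\nu$, if $L^j|Y^{(j)}|\le\xi\le L/4$ for $j\le\nu+3$ on a neighborhood of size $CL$, the formula gives there
$$L^{2+i+j}\,|\partial_y^i\partial_{y'}^j\omega_Y|\le C\xi/L\qquad(i+j\le\nu).\tag{4.2}$$

### 4.3 Locality

Fix a word on a circle of length at least $10\ell$, and let $L^{1/4}\le R\le2L^{4/5}$. A *chain* is a law proportional to $\exp(-\beta H_L-\sum U_i(u_i))$, where each $U_i$ is convex and has a minimizer in $[-R,R]$. Walls and frozen particles are allowed. Given its word, a segment with an $R/2$-good boundary condition is a chain, once it is completed to a circle by frozen particles.

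The *window* of particle $i$ consists of the particles with $|s_k-s_i|\le\ell$. Let $\mathbb P^0$ be its law when the others are frozen at $u=0$. This depends on the word only within $2\ell$ of $s_i$.

**Lemma 4.3.** *In every chain, $|\mathbb Eu_i|\le3R$. Suppose that $U_k(u)=\lambda_ku^2/2$, with $0\le\lambda_k\le\lambda$, throughout the window of $i$. Then $(\mathbb Eu_i^2-\mathbb E^0u_i^2)/(1+\lambda)$ is negligible. If $\lambda=0$, then $\mathbb Eu_i^2\le m^C$.*

*Proof. Comparison.* Condition a chain on the displacements $v$ outside some set of particles. Let $\mathbb P'$ be the law of that set with $U=0$ and outside displacements $v'$. Suppose $t\ge0$ and $v\le v'+t$. Then
$$\text{the chain is dominated by the law of }u+t\text{ under }\mathbb P'(\,\cdot\mid\min u\ge R-t).\tag{4.3}$$
This follows from monotonicity, because the difference of the one-particle potentials is nondecreasing on $[R,\infty)$. On a short circle, take all particles and $t=2R$. Then (4.1), (4.3) and its mirror image show that typically $\max|u_k|\le3R$. No upper bound on $R$ is needed for this.

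*Decay of boundary influence.* Put $R_0=7L^{4/5}$. Let $\mathbb P^\pm$ be the laws of the window, with the quadratic $U_k$, when the other particles are frozen at $\pm R_0$. They can be realized on a short circle, so typically $\max|u_k|\le3R_0$. Couple them so that $x^-\le x^+$.

Put $\mu_k=\beta a(0)Q_k/L+\lambda_k$. Let $f$ be smooth and supported at distance more than $L$ from the frozen particles. Integration by parts shows that
$$\mathcal D=\beta\sum_{k<l}Q_kQ_l\,g_L'(x_l-x_k)\big(f(x_l)-f(x_k)\big)+\sum\mu_ku_kf(x_k)-\sum f'(x_k)$$
has mean zero under both laws. Choose $0\le f\le1$ with $|f^{(j)}|\le C(AL)^{-j}$ for $j=1,2$, where $A$ is a large constant. The function $xg_L'(x)$ is bounded and has Lipschitz constant $C/L$. On the convex set $\max|u_k|\le3R_0$, each particle interacts with $O(L)$ others. Hence on this set
$$\partial_k\mathcal D=\mu_k\big(f(x_k)+O(1/A)\big),$$
and $\partial_k\mathcal D=0$ unless $x_k$ is within $L$ of the support of $f$.

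Let $X_j=\mathbb E\sum\mu_k(x_k^+-x_k^-)$, summed over $|s_k-s_i|\le jAL$. Take $f=1$ within $(jA+1)L$ of $s_i$, and $f=0$ beyond $(jA+A-2)L$. Integrating $\nabla\mathcal D$ from $x^-$ to $x^+$ gives $X_j\le X_{j+1}/2$, up to $1+\lambda$ times a negligible error. Here the atypical event is handled by the bound $|\mathcal D|\le(1+\lambda)L^C$. After $\lfloor m/2A\rfloor$ iterations, $\mathbb E(x_i^+-x_i^-)/(1+\lambda)$ is negligible.

Any conditional law whose outside displacements within $2\ell$ are bounded by $R_0$ lies between $\mathbb P^-$ and $\mathbb P^+$. All such laws therefore give $u_i^2$ the same mean, up to this error. When $\lambda=0$, comparison with (4.1) shows that this mean is at most $m^C$, and that typically $\min u\ge-m^C$ under $\mathbb P^+$.

*The mean.* In an arbitrary chain let $i$ maximize $\mathbb Eu_i$. Let $v_*$ be the largest displacement outside its window and within $2\ell$. By concentration, $\mathbb E(v_*-\mathbb Eu_i-L^{3/5})^+$ is negligible. Apply (4.3) with $\mathbb P'=\mathbb P^+$, $\lambda=0$ and $t=\max(2R,v_*-R_0)$. The more distant particles of $\mathbb P^+$ may be raised without affecting it. We obtain
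$$\mathbb Eu_i\le\max(2R,\ \mathbb Eu_i+L^{3/5}-R_0)+m^C,$$
which forces $\mathbb Eu_i\le3R$. The lower bound is symmetric. By concentration, the displacements within $2\ell$ of any particle are now typically bounded by $R_0$. The remaining assertions follow from the previous step. ∎

**Lemma 4.4.** *Let $0\le t\le c$. On a circle of length at least $10\ell$, every arc $S$ satisfies*
$$\mathbb E\exp\Big(\frac tL\int_Sh^2\Big)\le\exp\big(tm^C(1+|S|/L)\big).$$
*The same holds for a segment $I$ with an $R/2$-good boundary condition, if $S\subset I$ is at distance at least $3\ell$ from its ends. If $I$ is completed as above to a circle of length at most $|I|+20\ell$, the bound holds for that whole circle with the extra factor $\exp(Ctm(R^2+L))$.*

*Proof.* Fix the word. Slicing the region between the diagonal and the graph of $x+h(x)$ horizontally gives $\int_Sh^2\le Cf^2$, where
$$f^2=\sum_i\Big(\big(|u_i|+Q_i-\tfrac12\operatorname{dist}(s_i,S)\big)^+\Big)^2 .$$
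The function $f$ is 1-Lipschitz, so concentration gives $\mathbb Ee^{Ctf^2/L}\le\exp(Ct(1+\mathbb Ef^2/L))$. By Lemma 4.3, $\mathbb Eu_i^2\le m^C$ at distance $2\ell$ from the frozen part, and $\mathbb Eu_i^2\le C(R^2+L)$ everywhere. By concentration, the terms with $\operatorname{dist}(s_i,S)>L$ have negligible total mean. ∎

A *gap* is an integer translate of $[-20\ell,20\ell]$. For gaps, "good" means $L^{4/5}$-good. We write $h^-,h^+$ for the left and right boundary conditions.

**Lemma 4.5.** *There is a translation invariant function $F_L(w,i)$, depending only on the word within $2\ell$ of $s_i$, such that the following hold up to negligible errors.*

1. *On short circles, $\log(\mathbf z^{\mathbf M}W_{N,L}(w))=\sum_iF_L(w,i)$.*
2. *In the gap $[-20\ell,20\ell]$ with good boundary conditions, the logarithm of the weight of $w$ is*
$$A^-(w,h^-)+\sum_{|s_i|\le15\ell}F_L(w,i)+A^+(w,h^+).$$
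*Here $A^-$ involves only tiles to the left of $-12\ell$, and $A^+$ only tiles to the right of $12\ell$.*

*Proof.* Add the potential $\lambda u_i^2/2$ to all particles in the first case, and to those with $|s_i|\le17\ell$ in the second. Differentiating in $\lambda$ gives
$$\log W=\log W^{\rm fr}+\frac12\sum_i\Big(\log2\pi+\int_0^\infty\Big(\mathbb E^\lambda u_i^2-\frac1{1+\lambda}\Big)d\lambda\Big).$$
Here $W$ is the weight of the word, the sum is over the chosen particles, and $W^{\rm fr}$ is the weight with these frozen at $u=0$. By (2.2), $\log W^{\rm fr}$ has the required form.

At $\lambda=0$ the marginal density of the chosen displacements is log-concave. Its logarithm varies by at most $L^C$ on the cube $|u_i|\le1/4$. For the upper bound use $g_L\ge0$. For the lower bound keep the other particles near a configuration with spacings at least $1/2$. Laplace's method therefore gives $\mathbb E^\lambda u_i^2=\lambda^{-1}+O(L^C\lambda^{-3/2})$ for $\lambda\ge L^C$, and likewise under $\mathbb P^0$.

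Use this for $\lambda\ge L^A$ and Lemma 4.3 for $\lambda\le L^A$, with $A$ arbitrarily large. Each integral may then be replaced by its value under $\mathbb P^0$, which is local. ∎

### 4.4 An Antiferromagnetic Chain

Let $\kappa_w$ be the step function equal to $\kappa_{j(i)}/Q_i$ on the $i$th tile. Let $T_L$ be the kernel with Fourier transform $\beta^{-1}(|k|/\pi-k^2/a_L(k))$. Since $a$ is smooth,
$$T_L(x)=-\frac1{\beta\pi^2}\int_0^{1/L}\lambda e^{-\lambda|x|}d\lambda+L^{-2}E(x/L),\tag{4.4}$$
where $E$ is a fixed, bounded, rapidly decreasing function.

**Lemma 4.6.** *On short circles, with a constant independent of $w$,*
$$\log W_N(w)=\log W_{N,L}(w)+\tfrac12\langle\kappa_w,T_L\kappa_w\rangle+\mathrm{const}+O(L^{-1/2}).$$

*Proof.* Take $L_+=\infty$. Up to a constant, $W_N/W_{N,L}$ is the average of the screened expectation of $e^{\langle\psi,h\rangle}$ over Gaussian $\psi$ with covariance $\Gamma$. Write $\psi=\beta a_LY$. By (2.3) and Lemma 4.1, restricting to $\max_{j\le3}L^j\|Y^{(j)}\|_\infty\le m^{C}$, for large $C$, makes a negligible relative error.

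Apply Lemma 4.2. The factor $e^{\beta\langle Y,a_LY\rangle/2}$ changes the covariance of $Y$ to $\beta^{-1}(1/(\pi|k|)-1/a_L(k))$ for $k\ne0$, so $Y'$ now has covariance $T_L$. The remaining exponent is
$$-\langle\kappa_w,Y'\rangle+O\big(m^C(1+\|\tilde h\|_\infty^2)/L\big).$$
By (4.1), the error contributes a factor $1+O(L^{-1/2})$. Tilting by $e^{-\langle\kappa_w,Y'\rangle}$ shifts each $L^jY^{(j)}$ by at most a fixed power of $m$. We may therefore remove the restriction and evaluate the Gaussian integral. ∎

Two words can be *exchanged* on any interval or half-line bounded by common cuts.

**Lemma 4.7.** *The following hold uniformly in $L$.*

1. *Changing a word on an interval of bounded length changes $\sum F_L$ by $O(1)$.*
2. *Given two words and an interval $I$ with integer ends, there is a function $\mathcal S\ge0$ on $\mathbb Z$, with $\sum\mathcal S\le C|I|$, such that an exchange lowers their total $\sum F_L$ by at most $C+\sum_{s\in\partial S}\mathcal S(s)$. The exchanged set $S$ is an interval or, if $|I|\ge L$, a half-line. Its endpoints lie in $I$, at distance at least $|I|/10$ from each other and from $\partial I$.*

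*Proof.* Let $F_L^0$ be $F_L$ minus the local density of $\frac12\langle\kappa_w,(T_1-T_L)\kappa_w\rangle$, with the kernel truncated at distance $\ell$. On the circle $N=100\ell$, Lemmas 4.5 and 4.6 and (4.4) show that
$$\sum F^0_{2L}-\sum F^0_L=\mathrm{const}+O(1/m)\quad\text{for every word.}$$
Any local change can be reproduced on this circle. So can an exchange on a half-line beginning at $0$: keep both words on $[-15\ell,15\ell]$, and complete them so that they coincide on $[20\ell,80\ell]$. This is possible because the $q_j$ have greatest common divisor 1.

The effect of either operation on $\sum F^0_{2L}$ thus differs from its effect on $\sum F_L^0$ by $O(1/m)$. These errors are summable over powers of 2, so the effect on $\sum F_L^0$ is bounded. Part 1 follows, since $T_1-T_L$ has bounded $L^1$ norm.

An exchange on an interval is two exchanges on half-lines. Put $d=\kappa_w-\kappa_{w'}$. By (4.4), the change in part 2 is
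$$O(1)+\frac1{\beta\pi^2}\int_{1/L}^1\iint_{S\times S^c}\lambda e^{-\lambda|x-y|}d(x)d(y)\,dx\,dy\,d\lambda .$$
Up to $O(1)$, we may replace $d$ by $d\mathbf 1_I$ and treat the endpoints separately. An endpoint $s$ contributes a positive multiple of $\int_{1/L}^1d^-_\lambda d_\lambda^+\,d\lambda/\lambda$, where
$$d^\pm_\lambda(s)=\lambda\int_0^\infty e^{-\lambda x}(d\mathbf 1_I)(s\pm x)\,dx .$$
Since $d^-d^+\ge-(d^+-d^-)^2/4$, we may take $\mathcal S=C\int_0^1(d_\lambda^+-d^-_\lambda)^2d\lambda/\lambda$. On sequences, the map $d\mapsto d^+_\lambda-d^-_\lambda$ has multiplier $O(\lambda|k|/(\lambda^2+k^2))$ for $|k|\le\pi$. Plancherel's theorem gives $\sum\mathcal S\le C|I|$. ∎

### 4.5 Exchanging Words

In this subsection we drop the negligible errors of Lemma 4.5, which changes all weights by a factor $1+o(1)$. We work within $[-10\ell,10\ell]$.

By Lemma 4.7(1), a given integer is a cut with probability at least $c$, conditionally on all tiles outside a large bounded neighborhood. Hence two independent words have at least $c|I|$ common cuts in an interval $I$, except with probability $Ce^{-c|I|}$. This remains true conditionally on the tiles not contained in $I$.

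**Lemma 4.8.** *The partition function $\mathcal K(h^-,h^+)$ of a gap satisfies $c\mathcal K\le f^-(h^-)f^+(h^+)\le\mathcal K/2$ on good boundary conditions, for some positive functions $f^\pm$.*

*Proof.* Write $\mathcal K(h_1^-,h_1^+)\mathcal K(h_2^-,h_2^+)$ as a sum over pairs of words. At least half of the sum comes from pairs with $c\ell$ common cuts in $[-\ell,\ell]$. Apply Lemma 4.7(2) with $I=[-10\ell,10\ell]$. At half of these cuts $\mathcal S\le C$, so exchanging the right halves loses only a bounded factor. Each resulting pair arises in at most $2\ell+1$ ways. Thus
$$\mathcal K(h_1^-,h_1^+)\mathcal K(h_2^-,h_2^+)\le C\,\mathcal K(h_1^-,h_2^+)\mathcal K(h_2^-,h_1^+).$$
The reverse inequality follows by symmetry. Now fix $h_2^\pm$. ∎

**Lemma 4.9.** *There is $c_0\in(0,1/4]$, and for each $L$ a vector $\varrho\ge0$ with $\varrho\cdot\mathbf q=1$, with the following property. In the gap $[-20\ell,20\ell]$ with good boundary conditions, except with probability $\exp(-L^{1/5})$,*
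$$\Big|\sum_{s_i\in S,\ j(i)=j}f(s_i)-\varrho_j\int_Sf\Big|\le\ell L^{-c_0}$$
*for all $j$, all intervals $S\subset[0,2\ell]$, and all $f$ with $|f|+L|f'|\le1$.*

*Proof.* Let $w$ be the word in the gap, and let $w'$ be an independent word on the circle $N=100\ell$. Let $\mathbf 1_j$ be the indicator of the tiles of length $q_j$, and put $v=\mathbf 1_j(w)-\mathbf 1_j(w')$.

Fix a large even integer $A$, and choose $k$ with $L^{1/4}\le A^{2k}\le L^{1/2}$. Cover $[0,2\ell]$ by consecutive intervals $I_0$ of length $A^{2k}$, and subdivide each $k$ times into $A$ equal parts. Call an interval of the resulting tree *coherent* if the integrals of $v$ over its children all have the same strict sign.

The quantity $|I|^{-1}(\int_Iv)^2$ is at most the sum of the same quantities for the children of $I$. If $I$ is not coherent, this holds with the extra factor $1-1/A$. Hence $(|I_0|^{-1}\int_{I_0}v)^2$ is at most the average, over the leaves, of $(1-1/A)^{k-t}$, where $t$ counts the coherent ancestors of the leaf.

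Condition on the tiles not contained in $I_0$. We claim that $t$ given nested intervals are all coherent with probability at most $(C_0/A)^t$ plus a negligible error, where $C_0$ is independent of $A$.

Let $I$ be the largest of them. One half of $I$ is disjoint from the others; divide it into fifths. Typically there are $c|I|^2$ pairs of common cuts, one in the second fifth and one in the fourth, with $\mathcal S\le C$. Exchanging between such cuts loses a bounded factor and does not affect the smaller intervals. If $I$ was coherent, the signs of its children after the exchange locate each cut to within two children. So each outcome arises in at most $(3|I|/A)^2$ ways. The claim follows by induction on $t$.

Take $A\ge16C_0$. A leaf then has $k/2$ or more coherent ancestors with probability $O(2^{-k})$. For some $c\in(0,1/4)$ it follows that $|\int_{I_0}v|>|I_0|^{1-c}$ has conditional probability at most $|I_0|^{-c}$. The number of such $I_0$ is dominated by a binomial variable. Therefore
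$$\sum_{I_0}\Big|\int_{I_0}v\Big|\le C\ell\,|I_0|^{-c}$$
except with probability $\exp(-L^{1/4})$.

By translation invariance, $\mathbb E\mathbf 1_j(w')$ is a constant $q_j\varrho_j$. Average over $w'$ and use Markov's inequality. This gives the same bound for $\mathbf 1_j(w)-q_j\varrho_j$, except with probability $L\exp(-L^{1/4})$. Finally, replace $f$ by a constant on each $I_0$. ∎

### 4.6 Enter Complex Fugacities

Put $\nu=4+\lceil1000/c_0\rceil$. Fix a large $L_0$ and set $\eta=L_0^{c_0/2-1}$. For $L\ge L_0$ let
$$\Lambda=\eta L,\qquad r=\Lambda^{0.6}/L,\qquad R_L=L^{1/3}\Lambda^{0.37},\qquad\varepsilon=\Lambda^{-1/200},\qquad\alpha=1/\log L .$$
Then $L^{c_0/2}\le\Lambda\le L$, so positive powers of $\Lambda$ dominate powers of $m$. Also
$$r(R_L^2+L)\le2\Lambda^{1.01}.\tag{4.5}$$
Constants are independent of $L_0$ until the final passage $N\to\infty$. From now on, segments at scale $L$ have $R_L$-good boundary conditions.

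A *perturbation* is a triple $\delta=(\vartheta,\sigma,\omega)$. Here $\vartheta$ is a $\mathbb C^J$-valued function, $\sigma$ is a complex function, and $\omega$ is a complex symmetric kernel supported in $|x-y|\le2L$. Its sizes are
$$[\delta](x)=r^{-1}\Big(L|\vartheta'(x)|+L|\sigma(x)|+\max_{i+j\le\nu}L^{2+i+j}\sup_y|\partial_x^i\partial_y^j\omega(x,y)|\Big),$$
$$\|\delta\|=\sup\big([\delta]+|\vartheta|/r\big),\qquad\|\delta\|_1=\frac1L\int\sup_{|y-x|\le L}[\delta](y)\,dx .$$
In the $L$-screened gas define
$$G(\theta,\delta)=\mathbb Ee^V,\qquad V=\sum_i\big(\theta+\vartheta(x_i)\big)_{j(i)}+\int\sigma h+\frac12\iint\omega\,hh .$$
On a segment we keep only the terms of $V$ that involve it, and other integrals are taken over it.

A pair $(p,\eta')$ is *admissible* if $\eta/2\le\eta'\le\eta$ and $p$ is holomorphic for $|\theta|<(1+\alpha)\eta'$, with $p(0)=0$ and $|p|\le3\eta$. Set
$$\hat G=G\exp\Big(-\int p(\theta+\vartheta(x))\,dx\Big).$$
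Fix a large constant $K$. We shall alternate between two estimates, each required for all $|\theta|\le\eta'$.

**Coarse estimate.** For $\|\delta\|\le K$:

- on circles with $N\ge m^4L$, we have $|\hat G-1|\le e^{\varepsilon N/L}-1$;
- on segments $I$, we have $|\hat G|\le\exp(\varepsilon|I|/L+\Lambda^{1.05}/2)$.

**Fine estimate.** For $\|\delta\|\le1$:

- on circles with $N\ge m^5L$, we have $\hat G=e^{\mathcal E}$ with $|\mathcal E|\le\|\delta\|_1+NL^{-5}$;
- on segments $I$, we have $|\hat G|\le\exp(\|\delta\|_1+|I|L^{-5}+\Lambda^{1.05})$.

To cut and paste perturbations, divide space into *blocks* with integer ends and lengths in $[L,2L]$. Let $\chi_b$ be the indicator of block $b$ convolved with a fixed smooth probability density scaled to width $L$. Split $\delta$ into the pieces
$$\delta_b=\big(\chi_b\vartheta,\ \chi_b\sigma,\ \tfrac12(\chi_b(x)+\chi_b(y))\,\omega\big).$$
A *letter* is a block together with any perturbation of size at most $K/100$ supported within $3L$ of it. Every linear or cyclic sequence of letters defines a perturbation of size at most $K/2$.

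### 4.7 The Three Circles Theorem

Write $(\cdots)$ for circles and $[\cdots]$ for segments with fixed boundary conditions. For strings of letters $A,A',B,B',C$, consider the reconnections
$$(ABCB')\,(BB')\leftrightarrow(ABB')\,(BCB'),\tag{4.6}$$
$$[ABCB'A']\,(BB')\leftrightarrow[ABB'A']\,(BCB'),\tag{4.7}$$
$$(ABA'B)\leftrightarrow(AB)\,(A'B).\tag{4.8}$$
Let $n$ be the number of letters in the first system. We require $B$ and $B'$, and also $A$ and $A'$ in (4.7), to have at least $n/100$ letters. Every circle must have length at least $m^4L$.

**Lemma 4.10.** *In each reconnection, the products of the unperturbed partition functions on the two sides have ratio $1+O(e^{-cn/m})$. If the coarse estimate holds and $|\theta|\le(1-\alpha)\eta'$, the products of $\hat G$ on the two sides differ by at most $e^{-n/m^3}$. In case (4.7) this bound is multiplied by $e^{\Lambda^{1.05}/2}$.*

*Proof.* First replace $V$ by $tV$, with $|t|\le L^{-10}$. Choose $cn/m$ gaps, separated by $6L$, at matching places in the two copies of $B$. Do the same for $B'$. Integrate over the interiors of these gaps.

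Let $\mathcal K_0=f^-f^+$ be the function of Lemma 4.8, with $f^\pm$ extended by zero to boundary conditions that are not good. For each matching pair of gaps, write the product of the two perturbed partition functions as $\mathcal K_0\mathcal K_0$ plus a remainder. Expand according to the first occurrence of $\mathcal K_0\mathcal K_0$ in $B$, and in $B'$.

At such an occurrence the strands can be reconnected without changing the integral. So all terms cancel between the two sides, except those in which every pair in $B$, or every pair in $B'$, contributes its remainder.

Relative to the unperturbed measure, a remainder is bounded by the conditional expectation of $e^{C|tV_{\rm pair}|}$. There is an extra factor $1-c$ if both gaps are good. A boundary condition that is not good forces $\int h^2\ge cL^{12/5}$ nearby. Moreover, the sum of the absolute values of the terms of $V$ is at most $C(nL+\int h^2)$. Lemma 4.4 and Hölder's inequality now bound the surviving terms on each side by $Ce^{-cn/m}$ times the unperturbed product on that side.

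Taking $t=0$ proves the first assertion. It follows that the difference $F(t)$ of the products of $\hat G(t\theta,t\delta)$ is $O(e^{-cn/m})$ for $|t|\le L^{-10}$. For $|t|\le(1-\alpha)^{-1}$ the coarse estimate gives $|F(t)|\le2e^{4\varepsilon n}$, with the stated extra factor for segments. Hadamard's three circles theorem, applied at $t=1$, gives the first bound weight at least $c/m$. Since $\varepsilon\ll m^{-2}$, the lemma follows. ∎

**Proposition 4.11.** *The coarse estimate for $(p,\eta')$ implies the fine estimate for $(p+e,(1-5\alpha)\eta')$. Here $e$ is holomorphic for $|\theta|<(1-\alpha)\eta'$, with $e(0)=0$ and $|e|\le m^9\varepsilon/L$.*

*Proof. Absence of zeros.* We show by induction on $n$ that $\hat G(X)=e^{\mathcal E(X)}$ for each circle $X$ of $n$ letters, with $\mathcal E$ holomorphic in the parameters and zero at the origin. We show simultaneously that deleting a letter $b$ changes $\mathcal E$ by an amount $\Delta_b(X)$ with
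$$|\Delta_b(X)|\le m^8\varepsilon .$$
For $m^4\le n\le m^7$ the coarse estimate gives $|\mathcal E|\le Cm^7\varepsilon$.

Apply (4.6), taking $B$ and $B'$ of length $\lfloor n/4\rfloor$, $C$ of length at most $n/4$, and $b$ in the middle of $A$. By induction, the three smaller circles have $|\mathcal E|\le m^8\varepsilon n\ll n/m^3$. Hence $\hat G(X)\ne0$, and
$$\mathcal E(X)=\mathcal E(ABB')+\mathcal E(BCB')-\mathcal E(BB')+O(e^{-n/(2m^3)}).\tag{4.9}$$
Subtracting the same identity with $b$ deleted gives $\Delta_b(X)=\Delta_b(ABB')$, up to the same error. Iterate, with $n$ decreasing geometrically. Up to a negligible error, $\Delta_b(X)$ equals its value on the circle formed by the letters within $2m^4$ of $b$. This closes the induction, and also shows that $\Delta_b$ is local.

*The correction $e$.* For $\delta=0$, (4.8) shows that $\mathcal E$ is additive in $N$ for comparable lengths, up to negligible errors. Let $N_0=m^5L$. The increments of $\mathcal E$ in $N$ are then constant on $[N_0,8N_0]$, up to negligible errors, and longer circles can be halved repeatedly. So $\mathcal E/N-e(\theta)$ is negligible for all $N\ge N_0$, where $e$ is the value of $\mathcal E/N$ at $N_0$.

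*Circles.* Put $\tilde{\mathcal E}=\mathcal E-\int e(\theta+\vartheta)$. Its increments are again local and $O(m^8\varepsilon)$. Write
$$\frac d{dt}\tilde{\mathcal E}(\theta,t\delta)=\sum_bD_b,$$
where $D_b$ is the derivative in the direction $\delta_b$. It is also a derivative of the increment at $b$, so Cauchy's estimates apply to it.

Choose a point $x_b$ in block $b$. Replace $t\delta$ by the constant perturbation $(t\vartheta(x_b),0,0)$, and the direction by $(\chi_b\vartheta(x_b),0,0)$. Up to a negligible error, this changes $D_b$ by at most
$$Cm^8\varepsilon\sum_{|b'-b|\le3m^4}\ \sup_{b'}\,[\delta].$$
The integer translates of $\chi_b$ sum to the length $|b|$. Hence the new derivative is $|b|/N$ times a derivative of $\tilde{\mathcal E}(\theta,0)$ with respect to $\theta$, and this is negligible. Summing over $b$ and integrating in $t$ gives
$$|\tilde{\mathcal E}|\le Cm^{12}\varepsilon\|\delta\|_1+NL^{-5}.$$
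This holds for $\|\delta\|\le cK$, and proves the fine estimate on circles.

*Segments.* For a segment $X$, let $\bar X$ be the circle formed by its letters, and put $U(X)=|\hat G(X)|e^{-\operatorname{Re}\mathcal E(\bar X)}$. For $m^5\le n\le m^7$ the coarse estimate gives $U\le2e^{\Lambda^{1.05}/2}$. For larger $n$, apply (4.7) with five nearly equal strings, and apply (4.9) to $\bar X$. With $X'=[ABB'A']$ we get
$$U(X)\le(1+e^{-cn/m^3})\,U(X')+e^{\Lambda^{1.05}/2-cn/m^3}.$$
Thus $U\le Ce^{\Lambda^{1.05}/2}$ for all these segments. Now apply the bound for circles to $\bar X$. Closing the segment changes $\int p$ by $O(\Lambda)$ and $\|\delta\|_1$ by $O(1)$, so the fine estimate follows. For $n<m^5$ it follows directly from the coarse estimate. ∎

### 4.8 From One Scale to the Next

**Proposition 4.12.** *Let $L_+=DL$, where $D=2^{\lceil(\log_2\Lambda)/40\rceil}$. The fine estimate at scale $L$ for an admissible pair $(p,\eta')$ implies the coarse estimate at scale $L_+$ for the same pair.*

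*Proof.* A subscript $+$ denotes a quantity at scale $L_+$. Let $\delta$ have size at most $K$ at that scale. Note that $r_+=D^{-0.4}r$.

Place a segment $I$ in a circle of length at most $|I|+20\ell_+$, with $|h|\le2R_{L_+}$ outside $I$, and cut $\delta$ off smoothly away from $I$. We may then use the full form $\langle h,\omega h\rangle$ in $V$, at an additive cost $O(r_+R_{L_+}^2)$. Let $I^\circ$ be $I$ with a length $4\ell_+$ removed at each end. In the case of a circle, $I=I^\circ$ is the whole circle.

*Step 1: removing the quadratic term.* Introduce $\psi$ by (2.3), and let $\mathbb E^\psi$ denote expectation over the state with the auxiliary fields fixed. Let $\Pi$ be the projection onto frequencies $|k|\le1/L$. On its range $\Gamma$ is comparable to $1/L$, while $\|\omega\|_{\rm op}\le Cr_+/L_+$.

Let $\gamma(\psi)$ be the ratio of the Gaussian densities on this range with covariances $\Gamma+\Pi\omega\Pi$ and $\Gamma$. The first covariance is complex. Gaussian integration gives
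$$\mathbb E[\gamma(\psi)\mid h]=e^{\langle h,\Pi\omega\Pi h\rangle/2},\qquad|\log\gamma|\le Cr_+D^{-1}\big(N/L+L\|\psi\|_2^2\big).$$

Put $\omega'=\omega-\Pi\omega\Pi$ and $T=L^{-5}(1-\partial^2)^{-1}$. The smoothness of $\omega$ gives $\|T^{-1}\omega'T^{-1}\|_{\rm op}\le CL^{10}D^{4-\nu}\le1$. With an independent standard complex white noise $\mathcal Z$, set
$$\sigma'=T\mathcal Z+\tfrac12\omega'T^{-1}\bar{\mathcal Z}.$$
Then $\mathbb E\,\sigma'(x)\sigma'(y)=\omega'(x,y)$. Consequently
$$G=\mathbb E\big[\gamma(\psi)\,\mathbb E^\psi e^{V'}\big],$$
where $V'$ consists of the one-particle and linear terms of $V$, together with $\int\sigma'h$.

For blocks at scale $L$, let $\xi_b$ be the supremum, within distance $L$ of $b$, of
$$L^4|\sigma'|+\max_{j\le\nu+3}L^{j+1}|\psi^{(j)}| .$$
Define
$$\mathcal Q=\sum_b\Big(1+\xi_b^2+\frac1L\int_bh^2\Big),\qquad\Xi=C\big(D^{-1.4}\mathcal Q^\circ+r_+D^{-1}\mathcal Q\big),$$
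where $\mathcal Q^\circ$ is the same sum over blocks in $I^\circ$. Both $|\log\gamma|$ and $\int(|\sigma|+|\sigma'|)|h|$ are bounded by the second term of $\Xi$. We enlarge the constant in $\Xi$ as needed.

*Step 2: moderate fields.* Let $\rho=\Lambda^{0.55}$. Suppose that we are on a circle and that $\xi_b\le\rho$ for all $b$. Put $Y=(\beta a_L)^{-1}\psi$. The kernel of $1/a$ is integrable and rapidly decreasing. Hence the quantities $y_b=\max_{j\le\nu+3}L^j\sup_b|Y^{(j)}|$ satisfy $y_b\le C\rho$ and $\sum y_b^2\le C\sum\xi_b^2$.

Lemma 4.2 gives, with $G$ now at scale $L$,
$$\mathbb E^\psi e^{V'}=e^{\int(\sigma+\sigma')Y}\,\frac{G(\theta,\delta_Y+\delta')}{G(0,\delta_Y)},\tag{4.10}$$
where, with $\kappa=(\kappa_1,\dots,\kappa_J)$,
$$\delta_Y=(\kappa\log\Phi',\,0,\,\omega_Y),\qquad\delta'=\big(\vartheta\circ\Phi,\ \Phi'\cdot(\sigma+\sigma')\circ\Phi,\ 0\big).$$
By (4.2), $\|\delta_Y\|\le C\Lambda^{-0.05}$ and $\|\delta_Y\|_1\le C\Lambda^{-0.6}\sum y_b$. Also $\|\delta'\|\le CD^{-0.4}$ and $[\delta']\le CD^{-1.4}$. So the fine estimate applies to both the numerator and the denominator, with errors at most $\Xi$.

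In the variable $x$, the difference of the two main terms is
$$\int(1+Y')\Big[p\big(\theta+\vartheta-\kappa\log(1+Y')\big)-p\big(-\kappa\log(1+Y')\big)\Big]dx .$$
Since $r\ll\alpha\eta$, Cauchy's estimate bounds the first two derivatives of $p$ at these arguments by $Cm/\eta$. The integral therefore equals
$$\int p(\theta+\vartheta)+\int vY'+O\Big(\frac m\Lambda\sum y_b^2\Big),$$
where $v=p(\theta+\vartheta)-\kappa\cdot\nabla p(\theta+\vartheta)+\kappa\cdot\nabla p(0)$. We have $|v'|\le Cm\Lambda_+^{-0.4}/L_+$, so integration by parts bounds the middle term by $D^{-1.4}\sum y_b$. The exponent of the prefactor in (4.10) is also at most $\Xi$. Thus
$$\Big|\gamma(\psi)\,\mathbb E^\psi e^{V'}\,e^{-\int p(\theta+\vartheta)}-1\Big|\le\mathbb E^\psi e^{\Xi}-1.\tag{4.11}$$

*Step 3: large fields and boundaries.* Call a block in $I^\circ$ *rough* if $\xi_b>\rho$, and *high* if $\int_bh^2>L\rho^2$. Let $\mathcal A$ be the smallest union of blocks with the following two properties. It contains all blocks within ten of a rough block or of a block not contained in $I^\circ$. It also contains all blocks within ten of each high block that it contains.

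Given the fields, the event that $\mathcal A$ takes a specified value depends only on $h$ on that set. Conditionally on these data, the complementary intervals are therefore independent segments with field $\psi$.

The blocks bordering these segments are not high. Since $x+h(x)$ is monotone, $|h|\le C(L\rho^2)^{1/3}\ll R_L$ on their boundaries. Use the $\chi_b$ to cut off $\psi$ and $\sigma'$, keeping only blocks in $I^\circ$ that are not rough. This does not affect the segments. Define $Y$ from the truncated field. Then (4.10) holds on each segment, and the transformed boundary conditions are $R_L$-good.

The fine estimate bounds the numerator from above. For the denominator, $\delta_Y$ is real, so the Cauchy–Schwarz inequality gives
$$G(0,\delta_Y)^{-1}\le G(0,-\delta_Y),$$
and the fine estimate applies again. To first order in $Y'$, the main terms are those of Step 2. Each segment costs an additional $C\Lambda^{1.05}$ in the exponent, which includes the boundary terms from integration by parts.

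On $\mathcal A$ we take absolute values. The number of particles in an interval is at most its length plus the values of $|h|$ at its ends. So the one-particle terms, and the missing part of $\int p$, cost $C\Lambda$ per block. There is a further cost $O(m_+\Lambda_+)$ at the ends of $I$.

The number of rough and high blocks is at most $\rho^{-2}\mathcal Q^\circ$, and $\Lambda^{1.05}\rho^{-2}=\Lambda^{-0.05}\le D^{-1.4}$. We conclude that
$$\Big|\gamma(\psi)\,\mathbb E^\psi e^{V'}\,e^{-\int p(\theta+\vartheta)}\Big|\le\mathbb E^\psi e^{\Xi}.$$
For a segment the right side is multiplied by $\exp(C\Lambda^{1.05}+Cm_+\Lambda_+)$. On a circle with a rough block we have $\Xi\ge1$. After doubling the constant in $\Xi$, (4.11) therefore holds in that case too.

*Step 4: averaging.* The kernel of $\Gamma$ has range $L_+$, and its $j$th derivative is $O(L^{-j}(L+|x|)^{-2})$. Hence $\Gamma h$ contributes at most $CL^{-1}\int h^2$ to $\mathcal Q$. For $\mathcal Q^\circ$, this integral is only over points within $2L_+$ of $I^\circ$.

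By Sobolev's inequality, the contribution of $\zeta$ and $\sigma'$ is bounded by a quadratic form in standard Gaussian variables. This form has operator norm $O(1)$ and trace $O(N/L)$.

Now apply Lemma 4.4 at scale $L_+$, with $t=CD^{-0.4}$ and with $t=Cr_+$. On a circle it gives
$$\log\mathbb Ee^\Xi\le m_+^CD^{-0.4}N/L_+\le\varepsilon_+N/L_+ .$$
On a segment it gives the same bound with $|I|$ in place of $N$, plus $m_+^C\Lambda_+^{1.01}$, by (4.5). All the boundary costs together are less than $\Lambda_+^{1.05}/2$. ∎

### 4.9 The First Scale and the Last

**Lemma 4.13.** *If $L_0$ is large, the coarse estimate holds at $L=L_0$, with $p(\theta)=\varrho\cdot\theta$ and $\eta'=\eta$.*

*Proof.* Here $\Lambda=L^{c_0/2}\le L^{1/8}$. On a circle, (2.1) gives
$$V=\sum_i\big(\theta+\vartheta(s_i)\big)_{j(i)}+O\Big(\frac rL\Big(N+\int h^2\Big)\Big).$$
Divide the circle into intervals $S$ with integer ends and lengths in $[\ell,2\ell]$. Let $v_S$ be the part of the sum with $s_i\in S$, minus $\int_Sp(\theta+\vartheta)$. Always $|v_S|\le Cm\Lambda$.

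Attach to $S$ the gap centered at its left end. If that gap has good boundary conditions, Lemma 4.9 bounds the conditional expectation of $e^{C|v_S|}$ by
$$e^{Cm/\Lambda}+e^{Cm\Lambda-L^{1/5}}\le\exp(\Lambda^{-1/2}).$$
Otherwise $Cm\Lambda\le L^{-2}\int h^2$, where the integral is taken near the ends of the gap.

Split the intervals into a bounded number of classes whose gaps are separated. Within a class the gaps are conditionally independent. Hölder's inequality and Lemma 4.4 give
$$\mathbb E\exp\Big|V-\int p(\theta+\vartheta)\Big|\le e^{\varepsilon N/L},$$
which proves the estimate on circles. On a segment we omit the intervals within $30\ell$ of the ends. By Lemma 4.4 and (4.5), the total boundary cost is $m^C\Lambda^{1.01}$. ∎

Starting from Lemma 4.13, apply Propositions 4.11 and 4.12 alternately. We obtain scales $L_k$, and the fine estimate for pairs $(p_k,\eta_k)$, with
$$|p_k-p_{k-1}|\le m_k^9\varepsilon_k/L_k,\qquad\eta_k=(1-5\alpha_k)\eta_{k-1}.\tag{4.12}$$
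Since $\log\Lambda_k$ grows geometrically, $\sum\alpha_k$ and $\sum m_k^9\varepsilon_k/\Lambda_k$ are small when $L_0$ is large. All the pairs are therefore admissible. In particular $p_k$ converges uniformly, for $|\theta|\le\eta/2$, to a holomorphic function $p_\infty$.

*Proof of part 2.* Given large $N$, choose $k$ with $m_k^5L_k\le N<m_{k+1}^5L_{k+1}$. Repeat the proof of Proposition 4.12 on this circle, with $L=L_k$ and the same $D$. This time take $\delta=0$, $\gamma=1$ and $\sigma'=0$, and use the unscreened gas in (2.3).

Steps 2 and 3 are unchanged. In Step 4 we have $N/L\le m^CD$, so Lemma 4.1 and the Gaussian law of $\bar h$ give $\log\mathbb Ee^\Xi\le m^CD^{-0.4}$. Hence
$$\frac{Z_N(\mathbf ze^\theta)}{Z_N(\mathbf z)}=e^{Np_k(\theta)}\big(1+O(m_k^C\Lambda_k^{-1/100})\big).$$
By (4.12), $N|p_k-p_\infty|\le m_{k+1}^C\varepsilon_{k+1}$. With $\eta$ fixed, both errors are $O(N^{-1/300})$. This is part 2, with $p_\infty(\theta)$ in place of $P(\mathbf ze^\theta)-P(\mathbf z)$.

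*Proof of part 1.* Let $Z_{N,L}$ be the partition function of the screened gas. The first assertion of Lemma 4.10, for (4.8), shows that $\log Z_{N,L}$ is additive in $N$ for comparable lengths, up to negligible errors. As in Proposition 4.11, it follows that $\log Z_{N,L}=NP_L+o(1)$ for $m^5L\le N\le8m^5L$, with some constant $P_L$.

By (4.1), $N^{-1}\log Z_N=P_L+O(m^C/L)$ on this range. The ranges for $L$ and $2L$ overlap, so the limit $P(\mathbf z)$ exists. For small real $\theta$ we then have $P(\mathbf ze^\theta)-P(\mathbf z)=p_\infty(\theta)$. Since $\mathbf z$ was arbitrary, $P$ is real analytic.

*Proof of part 3.* By part 2 and Cauchy's estimate,
$$\operatorname{Var}(\mathbf t\cdot\mathbf M)=N\,\mathbf t\cdot\Sigma\mathbf t+o(1).$$
Thus $\Sigma\ge0$ and $\Sigma\mathbf q=0$. If $\mathbf t\notin\mathbb R\mathbf q$, then $t_iq_j\ne t_jq_i$ for some $i,j$. So every sufficiently long interval with integer ends has two tilings with different values of $\mathbf t\cdot\mathbf M$.

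Condition on the tiles not contained in a large fixed interval. By Lemmas 4.5, 4.6 and 4.7(1), each remaining tiling has conditional probability at least $c$, uniformly in $N$. The variance is therefore bounded away from zero, which forces $\mathbf t\cdot\Sigma\mathbf t>0$. ∎
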